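# On the normal limit behind known covariance linear discriminant analysis: a proof without the central limit theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the main theorem of Zollanvari and Genton (2013). It states that a weighted sum of two independent non-central chi-square variables with $p\to\infty$ degrees of freedom each has a normal limit when the weights vanish, their sum balances to order $1/p$, and the mean and variance converge. One rotation writes the centered sum as an exactly normal variable plus a remainder that is small in mean square. No central limit theorem, characteristic function or cumulant expansion is used. The decomposition also bounds the Wasserstein distance to the normal law at finite $p$. For completeness, we use the same Gaussian projection to recover the known limits of the expected true error and of three of its estimators, for two Gaussian classes with a common known covariance matrix.

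*AMS (2000) subject classification.* Primary 60F05; Secondary 62E20, 62H30.

*Keywords and phrases.* Coupling, error estimation, Kolmogorov asymptotics, linear discriminant analysis, non-central chi-square distribution.

## 1 Introduction

*1.1. LDA and chi-square variables.* In linear discriminant analysis (LDA) of two Gaussian classes with a known covariance matrix, the discriminant is an inner product of two correlated Gaussian vectors. Moran (1975) used this to express expected error rates through two independent non-central chi-square variables. Such expressions are exact but hard to interpret. They become transparent in the Kolmogorov regime, where the dimension grows in proportion to the sample sizes, an approach that goes back to Deev (1970) and Raudys (1972).

Zollanvari and Genton (2013, Theorem 3.1) isolated the limit theorem needed for this passage and named it the fundamental theorem of known covariance LDA (FTKCLDA). It gives conditions under which $\lambda_1\chi^2_p(\nu_1)+\lambda_2\chi^2_p(\nu_2)$ is asymptotically normal. From it they obtained the limiting expectations of the true error and of the resubstitution, plug-in and smoothed resubstitution estimators.

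*1.2. Why another proof?* The original proof splits each variable into a central and a non-central part. It applies the central limit theorem to the first part and a quoted normal limit to the second, and then recombines four separately normalized pieces. We know of no other published proof of this particular statement. Two standard routes are available, however: expanding the characteristic function, or checking Lyapunov's condition for a triangular array. Each leaves the appearance of the normal law to a general limit theorem. In the proof given here, the normal variable is written down explicitly at every finite $p$, and only a second moment has to be estimated.

*1.3. Why is no central limit theorem needed?* The theorem assumes that $(\lambda_1+\lambda_2)p$ converges. Other proofs need this only to control the mean. It also says that, up to a nearly constant term, the two central parts enter through their *difference*. A difference of two squared Gaussian norms is an inner product of independent Gaussian vectors, and so is exactly normal once one of the vectors is fixed.

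The ingredients of this observation are classical. The chi-square difference has a variance-gamma law, which is a scale mixture of normal laws; see Kotz, Kozubowski and Podgórski (2001, Chapter 4) and Fischer, Gaunt and Sarantsev (2023). The closest earlier identities are those of Moran (1975) and Gaunt (2024, Theorem 2.1), which link sums of normal products with weighted differences of non-central chi-square variables. We take the splitting off of the non-central coordinate from the original proof. Our contribution is to combine these facts into a single decomposition that proves the theorem.

*1.4. Organization of the paper.* Section 2 fixes the notation. The proof is in Section 3.1, and its finite sample form is in Section 3.2. Section 4 treats the LDA error rates. Section 5 gives two examples concerning the hypotheses and compares the available proofs.

## 2 Gaussian facts, LDA, and its error estimators

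*2.1. Two Gaussian facts.* We write $|\cdot|$ for the Euclidean norm, $\|Y\|=\{\mathrm E(Y^2)\}^{1/2}$, and $\Phi$ for the standard normal distribution function. A normal law with variance zero is a point mass. By definition, $\chi^2_k(\nu)$ is the law of $(\xi_1+\sqrt\nu)^2+\xi_2^2+\dots+\xi_k^2$, with independent standard normal $\xi_j$. We use two facts.

**(F1)** The law $\chi^2_k(\nu)$ has mean $k+\nu$ and variance $2k+4\nu$. This follows from $\mathrm E(\xi_j^3)=0$ and $\mathrm E(\xi_j^4)=3$.

**(F2)** Let $U\sim N(0,I)$ be independent of a random vector $T$, and let $V$ be an almost surely non-zero function of $T$. Then $U^TV/|V|$ is standard normal and independent of $T$. Indeed, given $T$, it is the projection of $U$ on a fixed unit vector.

*2.2. LDA and its true error.* The rest of this section is needed only in Section 4. Let $X_1,\dots,X_{n_0}\sim N(\mu_0,\Sigma)$ and $X_{n_0+1},\dots,X_n\sim N(\mu_1,\Sigma)$ be independent vectors in $\mathbb R^p$, where $n=n_0+n_1$ and $\Sigma$ is known and positive definite. With sample means $\bar X_0,\bar X_1$, put

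$$W(x)=\Big(x-\frac{\bar X_0+\bar X_1}{2}\Big)^T\Sigma^{-1}(\bar X_0-\bar X_1).$$

A point $x$ is assigned to class 0 when $W(x)>0$. The true error is $\epsilon=\alpha_0\epsilon^0+\alpha_1\epsilon^1$. Here the $\alpha_i$ are fixed prior probabilities, and $\epsilon^i$ is the probability, given the sample, of misclassifying a new point from class $i$. The Mahalanobis distance between $\mu_0$ and $\mu_1$ is $\delta_p$, and that between $\bar X_0$ and $\bar X_1$ is $\hat\delta$.

*2.3. The error estimators.* The resubstitution estimator $\hat\epsilon_r$ is the fraction of misclassified training points. The plug-in estimator is $\hat\epsilon_p=\Phi(-\hat\delta/2)$. For fixed $b>0$, the smoothed resubstitution estimator of Snapinn and Knoke (1985) is

$$\hat\epsilon_{sr}=\frac1n\bigg[\sum_{i\le n_0}\Phi\Big\{-\frac{W(X_i)}{b\hat\delta}\Big\}+\sum_{i>n_0}\Phi\Big\{\frac{W(X_i)}{b\hat\delta}\Big\}\bigg].$$

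## 3 Main results

*3.1. The fundamental theorem.* Limits are taken along a sequence of parameters, whose index is suppressed.

**Theorem 3.1** (Zollanvari and Genton, 2013). *Let $Z_1\sim\chi^2_p(\nu_1)$ and $Z_2\sim\chi^2_p(\nu_2)$ be independent, and let $\vartheta=\lambda_1Z_1+\lambda_2Z_2$. Suppose that $p\to\infty$, $\lambda_1\to0$, $\lambda_2\to0$, and that, for finite constants $c_1,c_2,c_3$ and $a_1,a_2>0$,*

$$(\lambda_1+\lambda_2)p\to c_1,\tag{3.1}$$

$$\lambda_1\nu_1+\lambda_2\nu_2\to c_2,\tag{3.2}$$

$$\lambda_1^2(a_1p+a_2\nu_1)+\lambda_2^2(a_1p+a_2\nu_2)\to c_3.\tag{3.3}$$

*Then*

$$\vartheta\xrightarrow{D}N\big(\mathrm E_\infty(\vartheta),\mathrm{Var}_\infty(\vartheta)\big),$$

*where $\mathrm E_\infty(\vartheta)=\lim\mathrm E(\vartheta)=c_1+c_2$ and $\mathrm{Var}_\infty(\vartheta)=\lim\mathrm{Var}(\vartheta)$, the latter limit being taken to exist.*

By (F1), $\mathrm E(\vartheta)=\sum_i\lambda_i(p+\nu_i)$ and $\mathrm{Var}(\vartheta)=\sum_i\lambda_i^2(2p+4\nu_i)$. Thus (3.1) and (3.2) give the stated limit of the mean, and (3.3) keeps the variance bounded. The variance converges automatically when $a_2=2a_1$, the choice made in all the original applications. For other $a_1,a_2$, the original statement presupposes this convergence by naming the limit, and Corollary 3.2 shows that it is necessary. The original statement also lets $\nu_1,\nu_2\to\infty$, which we do not need.

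*Proof.* We may assume that $q=p-1\ge1$. Write $Z_i=(\xi_i+\sqrt{\nu_i})^2+|Y_i|^2$, where $\xi_1,\xi_2\sim N(0,1)$ and $Y_1,Y_2\sim N(0,I_q)$ are all independent. The rotated vectors $U=(Y_1+Y_2)/\sqrt2$ and $V=(Y_1-Y_2)/\sqrt2$ are again independent $N(0,I_q)$. By (F2), $\xi_3=U^TV/|V|$ is standard normal and independent of $(V,\xi_1,\xi_2)$. Since $|Y_1|^2-|Y_2|^2=2|V|\xi_3$, we have

$$\lambda_1|Y_1|^2+\lambda_2|Y_2|^2=2\lambda_1|V|\xi_3+(\lambda_1+\lambda_2)|Y_2|^2 .$$

Hence $\vartheta-\mathrm E(\vartheta)=G+R$, where

$$\begin{aligned}
G&=2\lambda_1\sqrt{\nu_1}\,\xi_1+2\lambda_2\sqrt{\nu_2}\,\xi_2+2\lambda_1\sqrt q\,\xi_3,\\
R&=\lambda_1(\xi_1^2-1)+\lambda_2(\xi_2^2-1)+(\lambda_1+\lambda_2)(|Y_2|^2-q)+2\lambda_1(|V|-\sqrt q)\,\xi_3 .
\end{aligned}\tag{3.4}$$

Use (F1), the triangle inequality, and $\big||V|-\sqrt q\big|\le\big||V|^2-q\big|/\sqrt q$ to get

$$\|R\|\le r:=\sqrt2\,\big(3|\lambda_1|+|\lambda_2|+|\lambda_1+\lambda_2|\sqrt p\,\big),\tag{3.5}$$

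and $r\to0$ by (3.1). The variable $G$ is exactly normal with mean zero. Its standard deviation $\|G\|$ is within $r$ of $\|G+R\|=\sqrt{\mathrm{Var}(\vartheta)}$. So $\mathrm E(\vartheta)+G$ is a normal variable whose mean and variance tend to $\mathrm E_\infty(\vartheta)$ and $\mathrm{Var}_\infty(\vartheta)$. It differs from $\vartheta$ by $R$, which tends to zero in probability by Chebyshev's inequality. The theorem follows from Slutsky's lemma. ∎

*3.2. A finite sample form.* The estimate in (3.5) involves no limit and does not depend on $\nu_1,\nu_2$. Let $d_2$ be the quadratic Wasserstein distance between two laws, that is, the infimum of $\|A-B\|$ over all pairs $(A,B)$ having these marginal laws.

**Corollary 3.2.** *For every integer $p\ge2$, all real $\lambda_1,\lambda_2$ and all $\nu_1,\nu_2\ge0$,*

$$d_2\big(\text{law of }\vartheta,\ N(\mathrm E(\vartheta),\mathrm{Var}(\vartheta))\big)\le2r,$$

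*with $r$ as in (3.5). If $p\to\infty$ and (3.1)–(3.3) hold, this bound is $O(p^{-1/2})$, and $\vartheta$ converges in distribution if and only if $\mathrm{Var}(\vartheta)$ converges.*

*Proof.* Write $G=\|G\|\xi$ with $\xi$ standard normal, and let $\sigma^2=\mathrm{Var}(\vartheta)$. Then

$$\|\vartheta-\mathrm E(\vartheta)-\sigma\xi\|\le\|R\|+\big|\|G\|-\sigma\big|\le2r .$$

Condition (3.3) gives $\lambda_i=O(p^{-1/2})$, and (3.1) gives $\lambda_1+\lambda_2=O(p^{-1})$. Hence $r=O(p^{-1/2})$. If the variance converges, Theorem 3.1 applies. Otherwise, being bounded, the variance has two distinct subsequential limits, and Theorem 3.1 gives two distinct subsequential limit laws. ∎

## 4 Proof of the known LDA limits by the same projection

The following statement collects the limits in Theorems 3.2, 3.4, 4.1 and 4.2 of Zollanvari and Genton (2013). The resubstitution limit is due to Zollanvari, Braga-Neto and Dougherty (2011). The true error limit belongs to the earlier work of Deev and Raudys; see also Wang and Jiang (2018, Theorem 2.1). Conditioning on the sample means is a standard device in this subject. We include the argument to show that (F1) and (F2) suffice for the applications too.

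**Theorem 4.1.** *In the model of Section 2.2, let $p,n_0,n_1\to\infty$, $p/n_i\to J_i<\infty$ and $\delta_p\to\delta<\infty$. Suppose that $\Delta=(\delta^2+J_0+J_1)^{1/2}>0$. For a new point $X$ from class 0,*

$$W(X_1)\xrightarrow{D}N\Big(\frac{\Delta^2}2,\Delta^2\Big),\qquad W(X)\xrightarrow{D}N\Big(\frac{\delta^2+J_1-J_0}{2},\Delta^2\Big).$$

*Moreover,*

$$\lim\mathrm E(\hat\epsilon_p)=\lim\mathrm E(\hat\epsilon_r)=\Phi\Big(-\frac\Delta2\Big),\qquad\lim\mathrm E(\hat\epsilon_{sr})=\Phi\Big(-\frac{\Delta}{2\sqrt{1+b^2}}\Big),$$

$$\lim\mathrm E(\epsilon)=\alpha_0\Phi\Big(-\frac{\delta^2+J_1-J_0}{2\Delta}\Big)+\alpha_1\Phi\Big(-\frac{\delta^2+J_0-J_1}{2\Delta}\Big).$$

*Proof.* After a linear change of coordinates, $\Sigma=I_p$. Put $D=\bar X_0-\bar X_1$, so that $\hat\delta=|D|$. By (F1), if $Y\sim N(m,sI_p)$, then $|Y|^2$ has mean $|m|^2+sp$ and variance $4s|m|^2+2s^2p$. Chebyshev's inequality therefore gives, in probability,

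$$\hat\delta^2\to\Delta^2,\qquad|\bar X_0-\mu_0|^2\to J_0,\qquad|\bar X_1-\mu_0|^2\to\delta^2+J_1.\tag{4.1}$$

The residual $X_1-\bar X_0\sim N(0,(1-1/n_0)I_p)$ is uncorrelated with the sample means, and hence independent of them. By (F2),

$$\begin{aligned}
W(X_1)&=W(\bar X_0)+(X_1-\bar X_0)^TD=\tfrac12\hat\delta^2+\sqrt{1-1/n_0}\;\hat\delta\,\xi,\\
W(X)&=W(\mu_0)+(X-\mu_0)^TD=\tfrac12\big(|\bar X_1-\mu_0|^2-|\bar X_0-\mu_0|^2\big)+\hat\delta\,\xi',
\end{aligned}$$

where each of $\xi,\xi'$ is standard normal and independent of the sample means. Together with (4.1), this gives the two normal limits. It also gives the limit of $\mathrm E(\epsilon^0)=P\{W(X)\le0\}$, and $\mathrm E(\epsilon^1)$ follows by exchanging the classes.

For constants $a,s$ and a standard normal $\eta$ independent of $\xi$,

$$\mathrm E\,\Phi\{-(a+s\xi)/b\}=P(b\eta+s\xi\le-a)=\Phi\big(-a/\sqrt{b^2+s^2}\big).$$

Conditioning on the sample means and treating the two classes alike, we obtain

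$$\mathrm E(\hat\epsilon_{sr})=\sum_{i=0}^1\frac{n_i}{n}\,\mathrm E\,\Phi\Big(-\frac{\hat\delta}{2\sqrt{1+b^2-1/n_i}}\Big).$$

The representation of $W(X_1)$ shows that $\mathrm E(\hat\epsilon_r)$ is the same expression with $b=0$. Also, $\mathrm E(\hat\epsilon_p)=\mathrm E\,\Phi(-\hat\delta/2)$. The three limits now follow from (4.1) and bounded convergence. ∎

## 5 Examples and discussion

*5.1. Two examples.* In both examples, $k\to\infty$, $\lambda_1=-\lambda_2=k^{-1/2}$ and $\nu_1=\nu_2=\nu$. Thus (3.1) and (3.2) hold with $c_1=c_2=0$.

First, let $(p,\nu)$ alternate between $(k,2k)$ and $(2k,k)$. Then (3.3) holds with $a_1=a_2=1$ and $c_3=6$, while $\mathrm{Var}(\vartheta)$ alternates between 20 and 16. By Corollary 3.2, $\vartheta$ has no limit law. The existence of $\mathrm{Var}_\infty(\vartheta)$ must therefore be read as part of the original statement.

Second, let $(p,\nu)$ alternate between $(3k,k)$ and $(k,2k)$. Now $\mathrm{Var}(\vartheta)=20$ throughout and Theorem 3.1 applies, but $\lambda_1^2p$ alternates between 3 and 1. The original proof infers from (3.3) that $\lambda_1^2p$ converges, so it needs an additional passage to subsequences. The proof in Section 3.1 never takes limits of the separate variance components.

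*5.2. Discussion.* The shortest alternative known to us starts from the non-central chi-square transform (Patnaik, 1949), which gives

$$\log\mathrm E(e^{\mathrm it\vartheta})=\sum_{j=1}^2\Big\{-\frac p2\log(1-2\mathrm it\lambda_j)+\frac{\mathrm it\lambda_j\nu_j}{1-2\mathrm it\lambda_j}\Big\}.$$

One expands to second order, bounds the remainder, and applies Lévy's continuity theorem. The table lists what each route takes as given, beyond basic facts on normal vectors, moments and convergence in distribution.

| Proof | Distributional formula required | Limit theorem required |
|---|---|---|
| Zollanvari and Genton (2013) | Mean and variance | Central limit theorem, and the normal limit of $\chi_1^2(\nu)$ |
| Triangular array | Mean, variance and a higher moment bound | Lyapunov's theorem |
| Characteristic function | The non-central chi-square transform and its expansion | Lévy's continuity theorem |
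| Section 3.1 | Mean and variance | None |

The transform argument is also brief once its two inputs are granted. The present proof is of comparable length with no such inputs, since it consists of the identity (3.4) and the estimate (3.5). It also yields the explicit bound of Corollary 3.2 directly.

The general tools do reach further in one direction. They give a normal approximation even when the weights do not nearly cancel, whereas (3.5) is useful only if $(\lambda_1+\lambda_2)\sqrt p$ is small. Under the hypotheses of Theorem 3.1, this always holds.

## 6 Conclusion

Under the hypotheses of the FTKCLDA, the weighted chi-square sum lies within $O(p^{-1/2})$, in mean square norm, of an explicitly constructed normal variable. This proves the theorem in full, including the case of zero limiting variance, and without requiring the non-centrality parameters to diverge. The same projection gives the limiting expected error rates for Gaussian classes with a common known covariance matrix. The case of an estimated covariance matrix is not treated here.
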